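# Learning without Counterfactuals: Efficiency through Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study players who see only their own payoffs, keep one propensity per action, and turn propensities into choice probabilities by an anonymous and monotone rule. If propensities are sums of payoffs, no such rule is sure to learn the efficient equilibrium of a stag hunt in which hare is risk dominant. If past payoffs are discounted at any fixed rate, an explicit rule does learn it. The rule depends only on the updating parameters, the payoff scale and a bound $N$ on the number of players. In every finite game whose payoffs, possibly random, lie in a compact subset of $(0,1)$, the frequency of play almost surely concentrates on the top cycle of a tournament between action profiles. This set consists of the best actions in a decision problem, and of the Pareto dominant profiles in a game of common interests. If it wins with margin $\Delta$, the expected number of mistakes in $T$ periods is $O(T^{1-\gamma})$ for every $\gamma<\Delta/N$. With two actions per player and discounted payoffs, no anonymous and monotone rule common to the players improves on the constant $1/N$.

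JEL Classification: C73, D83.

Keywords: Counterfactuals, Equilibrium Selection, Forgetting, Reinforcement Learning.

## 1 Introduction

This paper asks how well people can learn when they never see the payoffs of the actions they did not take, and gradually forget the payoffs they did see. A firm that tries a supplier, or a worker who tries a way of sharing tasks with her colleagues, is in this position. She may not even know that her results depend on other people who are learning too.

Mengel and Rivas (2010) describe such a learner by an *updating rule*, which turns payoffs into propensities, and a *choice rule*, which turns propensities into probabilities. They obtain two updating rules. Under their Weak Sum axiom payoffs are added up. Under their Weak Weighted Average axiom payoffs are discounted, as with the forgetting parameter of Roth and Erev (1995). They then ask whether learning is efficient, and which choice rule is optimal, but they study these questions only for sums of payoffs and a single decision maker.

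Forgetting looks like a handicap. With sums of payoffs, choosing in proportion to propensities finds the best action of a decision problem (Rustichini, 1999; Beggs, 2005). With discounting, the same rule may settle on a worse action forever. Discounted propensities never average out the noise in payoffs, and the positive results we know of require forgetting to be slow.

We show that, once the choice rule is left free, forgetting makes possible something that sums of payoffs do not. There are three results, all for payoffs in a compact subset of $(0,1)$.

First, with sums of payoffs, every anonymous and monotone choice rule fails with positive probability in a stag hunt where hare is risk dominant (Proposition 1).

Second, for every fixed discount factor and every bound $N$ on the number of players, one anonymous, monotone and continuous rule is efficient in all decision problems and all games of common interests: the optimal profiles are played with limiting frequency one, almost surely. This follows from a result on all finite games, which comes with a polynomial rate (Proposition 2). No parameter is sent to zero, and the players keep no record besides their propensities. We know of no earlier result of this kind for a fixed rate of forgetting, even with one player.

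Third, with two actions per player, the constant in that rate is optimal among anonymous and monotone rules (Proposition 3).

The idea is that a decaying propensity tells the player how long ago she last used an action. Our rule retries an action with probability inversely proportional to that time, and a little less often when recent payoffs are high. Habits then last for heavy-tailed lengths of time, and payoffs determine the tail exponent. When a habit can only be broken by several players at once, their payoffs add up in the exponent. Independent learners thus end up comparing the total payoffs of groups, although nobody observes them.

Section 2 presents the model. Section 3 treats sums of payoffs, and section 4 introduces the choice rule. Section 5 proves efficiency and optimality. Section 6 discusses related procedures, and section 7 concludes.

## 2 The Model

There are $N$ players. Player $i$ has a finite set $A_i$ of $n_i\ge1$ actions, and $A=\prod_iA_i$. We take the sets $A_i$ to be disjoint and write $i(j)$ for the owner of action $j$. Games with fewer than $N$ players are included by adding players who have a single action.

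In each period $t=0,1,\dots$ the players choose independently, given the past. If the profile is $a^t$, the payoff vector $\pi^t$ is drawn from a distribution that depends only on $a^t$. **Throughout, all payoffs of a game lie in some compact subset of $(0,1)$.** The players need not know this subset. We write $u_i(a)$ for the expected payoff of player $i$. She observes only $a_i^t$ and $\pi_i^t$.

Each action $j\in A_i$ has a propensity $\theta_j$. Updating *without forgetting* is

$$\theta_j^{t+1}=\theta_j^t+(\lambda\pi_i^t+\rho)\mathbf 1\{a_i^t=j\},\tag{1}$$

where $\lambda>0$, $\rho\ge0$ and propensities lie in $(0,\infty)$. Updating *with forgetting* is

$$\theta_j^{t+1}=\delta\theta_j^t+(1-\delta)\pi_i^t\mathbf 1\{a_i^t=j\},\tag{2}$$

where $\delta\in(0,1)$ and propensities lie in $(0,1)$.

These are the rules in Propositions 1 and 3 of Mengel and Rivas (2010). They write the second as $\delta\theta_j+\lambda\pi\mathbf 1\{a_i=j\}+\rho$, and the change of variable $\theta\mapsto((1-\delta)\theta-\rho)/\lambda$ gives (2). Our restriction to $(0,1)$ says that initial propensities lie in the range that payoffs can sustain.

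A choice rule $p$ maps a player's own propensities to probabilities over her actions. We use three of their axioms, imposed on the ranges just specified.

**Axiom 1 (Anonymity).** *Permuting the propensities permutes the probabilities in the same way.*

**Axiom 2 (Monotonicity).** *The probability $p_j$ rises strictly with $\theta_j$.*

**Axiom 3 (Continuity).** *The map $p$ is continuous.*

Since the ranges are open, Monotonicity makes every probability positive.

To say what is learned, we compare two profiles through the players who would have to change their actions. Let

$$d(a,b)=\sum_{i:\,a_i\ne b_i}\big(u_i(a)-u_i(b)\big).$$

**Definition 1.** *A nonempty set $E\subseteq A$ wins with margin $\Delta>0$ if $d(a,b)\ge\Delta$ for all $a\in E$ and $b\notin E$. The number of mistakes relative to $E$ is $M_T=\#\{t<T:a^t\notin E\}$.*

The set $A$ always wins. As $d(a,b)=-d(b,a)$, winning sets are nested. Hence every game has a smallest one, the top cycle of the comparison $d$ in the language of voting theory (Smith, 1973). Three cases are of particular interest.

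- In a decision problem, it is the set of actions with the highest expected payoff.
- In a game of common interests, where one expected payoff vector strictly Pareto dominates all others (Aumann and Sorin, 1989), it is the set of profiles that yield this vector. This covers all games with identical payoffs, and stag hunts.
- In a $2\times2$ game with two strict equilibria whose total payoffs differ, it is the equilibrium with the larger total.

## 3 Updating without Forgetting

A *stag hunt* has $N\ge2$ players and sure payoffs $0<l<h<s<1$. Hare pays $h$. Stag pays $s$ if everybody chooses stag, and $l$ otherwise. The all-stag profile wins with margin $s-h$.

**Proposition 1.** *Consider a stag hunt with $h>(l+s)/2$. Suppose the players update by (1) and use any choice rules satisfying axioms 1 and 2. From any initial propensities, with positive probability the upper limit of the frequency of the all-stag profile is at most $2^{-N}$.*

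*Proof.* Let $D_i$ be player $i$'s propensity for hare minus her propensity for stag. By the axioms, she chooses stag with probability at most $1/2$ when $D_i\ge0$. So while all $D_i$ are nonnegative, the expected increment of each is at least

$$\tfrac12(\lambda h+\rho)-\tfrac12\Big(\lambda\frac{l+s}2+\rho\Big)>0.$$

Increments are bounded. For small $\beta>0$, therefore, $\sum_ie^{-\beta D_i}$ is a supermartingale until some $D_i$ becomes negative.

A long enough initial run of hare by all players has positive probability and brings this sum below one. After that, with positive probability no $D_i$ ever becomes negative. On this event the all-stag profile has conditional probability at most $2^{-N}$ in every later period. The strong law for bounded martingale differences completes the proof. □

The obstacle is that an action which lags behind cannot be favoured until it has made up the whole of its deficit. Forgetting removes this obstacle.

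## 4 A Choice Rule for Updating with Forgetting

From now on propensities follow (2). For a given player, let $\bar\theta$ be her largest propensity. Our rule is

$$p_j=\frac{f_j}{\sum_{j'\in A_i}f_{j'}},\qquad f_j=\frac1{(N-\theta_j)\big(1+\log_\delta(\theta_j/\bar\theta)\big)}.\tag{3}$$

**Lemma 1.** *Rule (3) satisfies axioms 1–3.*

*Proof.* Anonymity and Continuity are clear. Raising $\theta_j$ strictly raises $f_j$. It weakly raises $\bar\theta$, and so weakly lowers the other weights. □

### 4.1 Ages

The *age* $k_j$ of an action is reset to zero after it is chosen, and otherwise grows by one. At time zero we give age zero to one action of each player and age one to the rest. Ages are a device for the proofs and are not recorded by the players.

A *state* is a pair $z=(\theta,k)$. Let $\mathcal Z$ be the set of states in which each player has exactly one action of age zero and, for all $j$,

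$$\varepsilon\delta^{k_j}\le\theta_j\le\min\{\delta^{k_j}/\varepsilon,\;1-\varepsilon\}.$$

We fix $\varepsilon>0$ so small that $\mathcal Z$ contains the initial state and all payoffs lie in $[\varepsilon/(1-\delta),1-\varepsilon]$. Then $z^t$ is a Markov chain on $\mathcal Z$.

Suppose that some player has more than one action. Let $a(z)$ be the profile of actions of age zero, so that $a(z^{t+1})=a^t$. Let $y(z)$ be the smallest positive age in the game, and let $X_i=\sum_{j\in A_i}\theta_j$. For a function $F$ on $\mathcal Z$, put $\mathcal LF(z)=\mathbb E_zF(z^1)-F(z)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game and on fixed parameters, but not on the state or the horizon. The same holds for $O(\cdot)$. We write $F\asymp F'$ for $cF'\le F\le CF'$.

**Lemma 2.** *Under rule (3):*

*(a) $p_j\asymp1/(1+k_j)$.*

*(b) If $k_j\ge1$, then $k_jp_j=1-X_{i(j)}/N+O(1/y)$.*

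*(c) $\sup_z\frac1L\sum_{t=1}^L\mathbb E_z[1/y(z^t)]\to0$ as $L\to\infty$.*

*Proof.* On $\mathcal Z$ we have $\varepsilon\le\bar\theta\le1-\varepsilon$ and $0\le\log_\delta(\theta_j/\bar\theta)=k_j+O(1)$. This gives (a), and (a) gives (b) when $y$ is bounded.

When $y$ is large, a player's action of age zero has the largest propensity, and its weight is $1/(N-\bar\theta)$. Each of her other actions has weight $(1+O(1/y))/(Nk_j)$. Since $X_i=\bar\theta+O(\delta^y)$, part (b) follows.

For (c), note that $p_j\le(N-\bar\theta)f_j\le(N-\varepsilon)f_j$. So there is $\alpha\in(0,1)$ such that $p_j\le\alpha/k_j$ whenever $k_j$ is large. By (a), also $p_j\le1-c$ whenever $k_j\ge1$. An action of age one therefore stays unused for $L$ more periods with probability at least $cL^{-\alpha}$.

The events $\{k_j^t=1,\ k_j^L=L-t+1\}$, $t=1,\dots,L$, are disjoint. Hence $\sum_{t=1}^L\mathbb P_z(k_j^t=1)\le CL^\alpha$. Each unbroken stretch of positive ages contributes at most $1+\log L$ to $\sum_{t=1}^L\mathbf 1\{k_j^t>0\}/k_j^t$, and every stretch except possibly the first starts at age one. Summing over $j$ gives

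$$\sum_{t=1}^L\mathbb E_z[1/y(z^t)]\le CL^\alpha(1+\log L).\qquad□$$

### 4.2 How Payoffs Add Up

For a nonempty set $J$ of actions, define

$$K_J(z)=\max_{j\in J}k_j,\qquad J^+=\{j\in J:k_j>0\},\qquad W_J(z)=\frac1N\sum_{j\in J^+}u_{i(j)}(a(z)).$$

The next lemma is the main tool. It says that the joint growth of the ages in $J$ is governed by the single number $W_J$, however unequal these ages are.

**Lemma 3.** *Fix $J$, $w\in(0,1)$ and $\xi>0$. There are functions $V^+,V^-,G$ on $\mathcal Z$ and a constant $K_0$ with the following properties. All three vanish where $K_J=0$. Elsewhere, $V^\pm\asymp K_J^{1-w}$ and $G\asymp K_J^{-w}$. Wherever $K_J\ge K_0$,*

$$\mathcal LV^+\ge G\,(W_J-w-\xi),\qquad \mathcal LV^-\le G\,(W_J-w+\xi).$$

*Proof.* In this proof $k=(k_j)_{j\in J}$ and $K=K_J$. For real vectors $k\ge0$, $k\ne0$, set

$$Q(x,k)=\prod_{j\in J}\frac x{x+k_j},\qquad H(k)=\int_0^\infty x^{-w}(1-Q)\,dx,\qquad G(k)=\int_0^\infty x^{-w-1}Q\,dx.$$

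Put $H(0)=G(0)=0$. Away from the origin, $H$ and $G$ are finite, positive, continuous, and homogeneous of degrees $1-w$ and $-w$. Thus $H\asymp K^{1-w}$ and $G\asymp K^{-w}$. Moreover $G$ is decreasing there, and

$$0\le\partial_jH=\int_0^\infty\frac{x^{-w}Q}{x+k_j}\,dx\le G,\qquad|\partial_j\partial_{j'}H|\le\frac{2G}{k_j}\quad(j,j'\in J^+).\tag{4}$$

Write $k^R$ for $k$ with the coordinates in $R$ set to zero. We have two exact identities:

$$H(k)-H(k^{\{j\}})=k_jG(k),\qquad\sum_{j\in J^+}\partial_jH(k)=(|J^+|-w)\,G(k).\tag{5}$$

The first holds because $Q(x,k^{\{j\}})-Q(x,k)=k_jQ(x,k)/x$. For the second, use

$$\partial_xQ=Q\Big(\frac{|J^+|}x-\sum_{j\in J^+}\frac1{x+k_j}\Big)$$

and integrate by parts to get $\int_0^\infty x^{-w}\partial_xQ\,dx=wG$.

*The drift of $H$.* Let $K\ge1$ and fix $o\in J$ of age $K$. Let $R$ be the set of actions of positive age, in $J$ or not, that are chosen this period. Let $k'$ be the new vector of ages. By Lemma 2(a), $\mathbb P(R\ne\emptyset)=O(1/y)$ and $\mathbb P(o\in R)=O(1/K)$.

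If $R=\emptyset$, the ages in $J^+$ grow by one and the others stay at zero. By (4) and (5), $H$ changes by $(|J^+|-w)G+O(G/y)$.

If $R\ne\emptyset$, split the change at $k^R$. The coordinates of $k'-k^R$ are zero or one. So $H(k')-H(k^R)$ is $O(G)$ when $o\notin R$, and is $O(1)$ always. Its contribution to the expectation is $O(G/y+1/K)$.

It remains to consider the fall $H(k)-H(k^R)$. For $j\in J^+$, the event $R=\{j\}$ has probability $p_j(1+O(1/y))$, and the fall is then $k_jG$. A singleton outside $J$ causes no fall. For $|R|\ge2$ the fall is at most $CG\max_{j\in R}k_j$. This follows from (4) if $o\notin R$, and from $H\le CKG$ if $o\in R$. Such a set $R$ has probability at most $C\prod_{j\in R}k_j^{-1}$, so these sets contribute $O(G/y)$.

Collecting terms and using Lemma 2(b),

$$\mathcal LH=G\Big(\frac1N\sum_{j\in J^+}X_{i(j)}-w+O(1/y)+o(1)\Big).\tag{6}$$

Here and below, $o(1)$ tends to zero uniformly as $K\to\infty$. We used $1/K=o(G)$.

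*Two corrections.* We first check that $\mathbb E|G(k')-G(k)|=o(G)$. If no action in $J$ of age at least $\sqrt K$ is chosen, then $G(k')/G(k)=1+o(1)$, by homogeneity and uniform continuity. The opposite event has probability $O(K^{-1/2})$. On it, $G(k')=O(G)$ unless $o$ is chosen, and that last case contributes $O(1/K)$. Consequently, for every bounded $\psi$,

$$\mathcal L(G\psi)=G\,(\mathcal L\psi+o(1)).\tag{7}$$

Let $\psi_1=\sum_{j\in J^+}X_{i(j)}/(N(1-\delta))$. By (2), $X_i$ moves to $\delta X_i+(1-\delta)\pi_i$. When $R=\emptyset$, the profile played is $a(z)$ and $J^+$ does not change. Hence

$$\mathcal L\psi_1=W_J-\frac1N\sum_{j\in J^+}X_{i(j)}+O(1/y).$$

With (6) and (7), this gives a constant $C_1$ such that

$$\big|\mathcal L(H+G\psi_1)-G(W_J-w)\big|\le G\,(C_1/y+o(1)).$$

Next let $\psi_2(z)=\sum_{t=0}^{L-1}(1-t/L)\,\mathbb E_z[1/y(z^t)]$. Then $0\le\psi_2\le L$ and

$$\mathcal L\psi_2=-\frac1y+\frac1L\sum_{t=1}^L\mathbb E_z[1/y(z^t)].$$

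By Lemma 2(c), we can fix $L$ so that $C_1\mathcal L\psi_2\le-C_1/y+\xi/2$ everywhere. By (7), the functions

$$V^+=H+G\big(\psi_1+C_1(L-\psi_2)\big),\qquad V^-=H+G\big(\psi_1+C_1\psi_2\big)$$

have the required properties once $K_0$ is large. □

## 5 Efficiency and Optimality

### 5.1 Efficiency

We can now state the main result.

**Proposition 2.** *Fix $\delta\in(0,1)$ and $N\ge1$, and let all players update by (2) and choose by (3). Consider any finite game with at most $N$ players and payoffs in a compact subset of $(0,1)$, and any initial propensities in $(0,1)$. If $E$ wins with margin $\Delta$, then for every $\gamma\in(0,\Delta/N)$,*

$$\mathbb EM_T=O(T^{1-\gamma})\qquad\text{and}\qquad M_T=O(T^{1-\gamma})\ \text{ almost surely.}$$

*In particular, the frequency of play in $E$ tends to one almost surely.*

The almost sure bound has a random constant. The proof is by induction on the number of actions: while an old action stays unused, the players are in effect playing a smaller game. This keeps play in $E$ long enough for the first inequality of Lemma 3 to apply. The second inequality limits the time spent outside $E$.

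*Proof.* Let $\chi(z)=\mathbf 1\{a(z)\notin E\}$, so that $M_T=\sum_{t=1}^T\chi(z^t)$. Call a state *clean* if, for some profile in $E$, all the actions of that profile have age at most one. A state with $\chi=0$ is clean, and so is the state that follows it. Let $K(z)$ be the largest age in the game.

With $N,\delta,\varepsilon,\Delta,\gamma$ fixed, we prove by induction on $\sum_in_i$ that

$$\mathbb E_z\sum_{t<T}\chi(z^t)\le CT^{1-\gamma}\quad\text{for all clean }z\in\mathcal Z\text{ and all }T\ge1.\tag{8}$$

This is trivial if $E=A$, which covers the base case. Assume $E\ne A$, and let

$$W^*=\min_{a\in E}\ \frac1N\sum_{i:\,n_i\ge2}u_i(a)<1.$$

Let $a^*$ attain the minimum. For $b\notin E$, Definition 1 and the positivity of payoffs give

$$0<\frac1N\sum_{i:\,b_i\ne a_i^*}u_i(b)\le W^*-\frac\Delta N.\tag{9}$$

Since $\gamma<\Delta/N$, we can choose $v,w\in(0,1)$ and $\xi>0$ with

$$w=v+\gamma,\qquad W^*-\Delta/N+2\xi\le v,\qquad w+2\xi\le W^*.$$

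**Step 1: returning to $E$.** Let $\tau$ be the first $t\ge0$ with $\chi(z^t)=0$. We claim that for every $z$,

$$\mathbb E_z\min\{\tau,T\}\le CK(z)^{1-v}T^v.\tag{10}$$

Apply Lemma 3 with exponent $v$ to $J=\{a_1^*,\dots,a_N^*\}$. Where $\chi=1$ we have $K_J\ge1$, and $W_J\le v-2\xi$ by (9). If also $K_J\ge K_0$, then $\mathcal LV^-\le-\xi G$ and $\mathcal L\chi\le0$. If instead $K_J<K_0$, then $\mathcal LV^-$ and $G$ are bounded. In that case $a^*$ is played with probability at least $c$, so $\mathcal L\chi\le-c$.

For a large constant $B$, therefore, $\mathcal L(V^-+B\chi)\le-\xi G$ wherever $\chi=1$. If $K(z)\le T$, then $G(z^t)\ge cT^{-v}$ for $t<\min\{\tau,T\}$, and optional stopping gives (10). If $K(z)>T$, (10) is trivial. Note that (10) implies $\tau<\infty$ almost surely.

**Step 2: an old action.** Fix $K_1\ge2$ with $\delta^{K_1}<\varepsilon^2$. Let $z$ be clean and let $o$ be an action of age $k_o\ge K_1$. Let $\zeta$ be the first time at which $o$ has age zero.

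Delete $o$ from the game. The profiles of $E$ that do not use $o$ form a nonempty set, because $z$ is clean. This set wins with margin $\Delta$ in the smaller game, and the restriction of $z$ is clean there.

Before $\zeta$, the propensity of $o$ is not its owner's largest, so it does not affect her other weights in (3). Conditional on not choosing $o$, she chooses exactly as in the smaller game. We can thus couple the two processes so that they agree, apart from the coordinate $o$, for $t<\zeta$. The induction hypothesis gives, for every $L\ge1$,

$$\mathbb E_z\sum_{t<\min\{\zeta,L\}}\chi(z^t)\le CL^{1-\gamma}.\tag{11}$$

If $z^\zeta$ is not clean, then $\chi(z^{\zeta-1})=1$. In each period before $\zeta$, action $o$ is chosen with probability at most $C/k_o$. So (11) implies

$$\mathbb P_z(\zeta\le L,\ z^\zeta\text{ not clean})\le CL^{1-\gamma}/k_o.\tag{12}$$

**Step 3: stages.** We construct a function $\Phi$, with $0\le\Phi\le CK^{1-w}$ and $\Phi=0$ off the clean states. For each clean $z$ we also construct a randomized stopping time $\sigma$, with $1\le\sigma\le CK$, such that

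$$\mathbb E_z\sum_{t<\sigma}\chi(z^t)\le CK^{1-\gamma},\qquad\mathbb P_z(z^\sigma\text{ not clean})\le CK^{-\gamma},\tag{13}$$

$$\mathbb E_z\Phi(z^\sigma)\ge\Phi(z)+cK^{1-w}.\tag{14}$$

Here $K=K(z)$. We call the interval from $0$ to $\sigma$ a *stage*.

Suppose first that $K$ is large. Take $o$ of age $K$, draw $\ell$ independently and uniformly from $\{1,\dots,K\}$, and put $\sigma=\min\{\zeta,\ell\}$. The first bound in (13) follows from (11). The second follows from (12), together with

$$\mathbb P_z\big(\ell<\zeta,\ \chi(z^\ell)=1\big)\le\frac1K\,\mathbb E_z\sum_{t<\min\{\zeta,K+1\}}\chi(z^t)\le CK^{-\gamma}.$$

Also $\mathbb P_z(\zeta\le t)\le Ct/K$, so $\mathbb E_z\sigma\ge cK$.

Apply Lemma 3 with exponent $w$ to the set $J$ of all actions. Now $W_J=\frac1N\sum_i(n_i-1)u_i(a(z))$. This is nonnegative, and is at least $W^*$ where $\chi=0$. Hence $\mathcal LV^+\ge G(\xi-\chi)$ at all states whose largest age is at least $K_0$. Before $\sigma$ the largest age stays in $[K,2K]$, and at $\sigma$ it is at most $2K$. Optional stopping and (13) give

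$$\mathbb E_z\big[V^+(z^\sigma)\mathbf 1\{z^\sigma\text{ clean}\}\big]\ge V^+(z)+cK^{1-w}-CK^{1-w-\gamma}.$$

Fix $K_2\ge\max\{K_0,K_1\}$ so large that, for $K\ge K_2$, the last term is at most half of the one before it. Define

$$B'=\sup\{V^+(z):K(z)<K_2\},\qquad\Phi=\max\{V^+-B',0\}\cdot\mathbf 1\{\text{clean}\}.$$

If $z$ is clean and $V^+(z)>B'$, then $K\ge K_2$, and the stage just described satisfies (13) and (14).

If $z$ is clean and $V^+(z)\le B'$, then $K$ is bounded and $\Phi(z)=0$. In this case let $\sigma$ be a large constant $L_0$, so that (13) is trivial. By Lemma 2(a), with probability at least $c$ some profile of $E$ is played $L_0$ times in a row. The resulting state is clean and has an age of at least $L_0$. Thus $\Phi\ge1$ there if $L_0$ is large enough, and (14) holds.

**Step 4: adding up.** Suppose $z$ is clean and $K(z)\le2T$. Divide time into rounds. A round begins with a stage. If the stage ends in a clean state, the next round starts at once. Otherwise the round continues until $\chi=0$.

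Let $t_r$ be the start of round $r$, and let $K_{(r)}=K(z^{t_r})$. At most $T$ rounds start before $T$, and each of them has $K_{(r)}\le3T$.

Between the end of a stage and the start of the next round, $\Phi$ has no net decrease: either no time passes, or $\Phi$ starts from zero. So the changes in $\Phi$ over the stages with $t_r<T$ add up to at most its value at the end of the last such stage. That value is at most $CT^{1-w}$. By (14),

$$\mathbb E_z\sum_{r:\,t_r<T}K_{(r)}^{1-w}\le CT^{1-w}.\tag{15}$$

By (13) and (10), the conditional expected contribution of round $r$ to $\sum_{t<T}\chi(z^t)$ is at most

$$CK_{(r)}^{1-\gamma}+CK_{(r)}^{-\gamma}K_{(r)}^{1-v}T^v\le CK_{(r)}^{1-w}T^v.$$

Summing over rounds and using (15), we obtain $CT^{1-w+v}=CT^{1-\gamma}$, as required.

**Step 5: very old actions.** Now let $z$ be any clean state. We may assume $T\ge K_1$. Call an action *stale* if its initial age exceeds $T$ and it has not yet been chosen.

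Pick a stale action and wait until it is chosen or time $T$ is reached. By (11), the expected contribution of this wait to (8) is at most $CT^{1-\gamma}$. By (12), the probability that the action is chosen by then and leaves a state that is not clean is at most $CT^{-\gamma}$. In that case we bound the remaining contribution by $T$. Otherwise, if time remains, we repeat with another stale action.

There are at most $\sum_in_i$ repetitions. Once no stale action remains, all ages are at most $2T$ and Step 4 applies. This proves (8) and closes the induction.

Finally, from an arbitrary initial state, (10) and (8) give $\mathbb EM_T=O(T^v+T^{1-\gamma})=O(T^{1-\gamma})$. Apply this with some $\gamma'\in(\gamma,\Delta/N)$. By Markov's inequality, the probabilities $\mathbb P(M_{2^r}>2^{r(1-\gamma)})$ are summable in $r$. The Borel–Cantelli lemma and the monotonicity of $M_T$ give the almost sure bound. □

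### 5.2 Optimality

Could another choice rule learn faster? There is a conflict between two aims. A rule that separates good from bad payoffs quickly makes a well-paid player experiment rarely. But $N$ such players must still experiment at the same moment if they are to discover the stag. We now show that this conflict determines the constant $1/N$.

We need a lemma on decision problems, which is proved in the appendix.

**Lemma 4.** *Fix $\delta$ and a rule for two actions that satisfies axioms 1 and 2. There are numbers $\Lambda_x(T)\in[1,T]$, for $x\in(0,1)$ and $T\ge1$, with the following property. Consider a decision problem with sure payoffs $\mu<\nu$, updating (2), and any initial propensities. Let $m(T)$ be the expected number of choices of the worse action before $T$. For $x,x'\in(0,1)$:*

*(a) If $x>\mu$ and $x'<\nu$, then $m(T)=O\big(T\Lambda_x(T)/\Lambda_{x'}(T)\big)$.*

*(b) If $x<\mu$, $x'>\nu$ and $m(T)=o(T)$, then $T\Lambda_x(T)/\Lambda_{x'}(T)=O(m(2T))$.*

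**Proposition 3.** *Let $N$ players, each with two actions, update by (2) and use a common rule satisfying axioms 1 and 2. Let $\Delta\in(0,1/2)$ and*

$$\gamma>\frac{\Delta}{(1-2\Delta)N}.$$

*Then there are a game with sure payoffs in $(0,1)$, a single profile that wins with margin $\Delta$, and initial propensities, for which $\mathbb EM_T$ is not $O(T^{1-\gamma})$.*

In particular, for no $\kappa>1/N$ does such a rule guarantee $O(T^{1-\kappa\Delta})$ expected mistakes, even if only small margins are considered.

*Proof.* Suppose that the bound $O(T^{1-\gamma})$ holds in all such games, from all initial propensities. Let $g\ge1$ be the largest integer with $(g+1)\Delta<1$. Then $g\ge(1-2\Delta)/\Delta$, so $g\gamma>1/N$. Choose

$$0<l<x_0<x_1<\dots<x_g<h<s<1,\qquad x_r-x_{r-1}>\Delta,\qquad s-h=\Delta.$$

For each $r$, take a decision problem whose two payoffs lie strictly between $x_{r-1}$ and $x_r$ and differ by $\Delta$. Then $N$ independent copies of it form a game in which one profile wins with margin $\Delta$. By Lemma 4(b), $\Lambda_{x_{r-1}}(T)/\Lambda_{x_r}(T)=O(T^{-\gamma})$. Multiplying over $r$,

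$$\Lambda_{x_0}(T)/\Lambda_{x_g}(T)=O(T^{-g\gamma}).$$

The left side is at least $1/T$. For $N=1$ this is already a contradiction, so let $N\ge2$.

Consider the decision problem in which stag always pays $l$ and hare pays $h$. Start it from the propensities $\theta^*=(l,(1-\delta)h)$ for stag and hare. By Lemma 4(a), $m(T)=O(T^{1-g\gamma})$. Let $q(t)$ be the probability of stag in period $t$.

Say that one pair of propensities is *below* another if it is weakly lower for stag and weakly higher for hare. With two actions, Monotonicity lets us couple two copies of the process so that the lower one chooses stag only when the upper one does. Updating by (2) then preserves the order.

The propensity for stag never exceeds $l$. So after any choice of hare, the propensities are below $\theta^*$. Conditioning on the choice in period $r<t$ gives $q(t)\le q(r)+q(t-r-1)$. Averaging over $r$,

$$q(t)\le2m(t)/t=O(t^{-g\gamma}).$$

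Hence $\sum_tq(t)^N<\infty$. Choose $t_0$ with $\sum_{t\ge t_0}q(t)^N<1$. With positive probability, $N$ independent copies never all choose stag together from $t_0$ on. Their propensities at $t_0$ take finitely many values. From one of these values, therefore, with positive probability they never all choose stag together.

Start the stag hunt $(l,h,s)$ from that value. Until the first all-stag period it coincides with the independent copies. So with positive probability the winning profile is never played, and $\mathbb EM_T\ge cT$. This is a contradiction. □

## 6 Relation to Other Procedures and Further Discussion

### 6.1 Discussion on the Axioms

Rule (3) violates the fourth choice axiom of Mengel and Rivas, Boundedness, which requires $p_j/p_{j'}\le\kappa\,\theta_j/\theta_{j'}$ for some constant $\kappa$. This is unavoidable. Under (2) and Boundedness, a decision maker who has repeated the worse action $k$ times abandons it with probability $O(\delta^k)$. These probabilities are summable and less than one, so with positive probability she never abandons it.

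Luce's ratio form, on the other hand, can be kept if a lower bound $\underline\pi>0$ on payoffs is known. Replace the logarithm in (3) by $\max\{0,\log_\delta(\theta_j/((1-\delta)\underline\pi))\}$. Then $f_j$ depends on $\theta_j$ alone. From period one on, actions of age zero have weight $1/(N-\theta_j)$, and the proofs of Lemma 2 and Proposition 2 carry over.

### 6.2 Further Comparison with Literature

Laslier, Topol and Walliser (2001) show that cumulative proportional reinforcement converges with positive probability to any strict equilibrium, efficient or not. Proposition 1 shows that no other anonymous and monotone choice rule repairs this inefficiency. On forgetting, Fudenberg and Levine (2014) obtain approximate consistency when recency is weak, and Xu and Yun (2019) obtain optimal choice in a limit where memory decays ever more slowly. In Proposition 2, $\delta$ is arbitrary and fixed.

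The closest results on selection use aspiration levels or moods. They include Karandikar, Mookherjee, Ray and Vega-Redondo (1998), Chasparis, Arapostathis and Shamma (2013), Chasparis (2018), Pradelski and Young (2012), and Marden, Young and Pao (2014). The last two select efficient equilibria or outcomes in many games about which Proposition 2 says nothing. These procedures keep additional state variables, and their efficiency becomes exact as a perturbation vanishes. One can make it vanish along a calendar (Menon and Baras, 2013). Proposition 2 gives exact efficiency in games of common interests with one stationary rule, ordinary discounted propensities and noisy payoffs. It needs no assumption of genericity or of interdependence between players.

Several ingredients have precedents. Ever longer runs make up for limited memory in the bandit procedure of Cover (1968), where they follow a schedule. Heavy-tailed holding times underlie the aging models of Bouchaud (1992). For independent renewal sets, the addition of exponents under intersection is classical (Hawkes, 1977). Lemma 3 provides a counterpart in which the exponents depend on everybody's current actions. Its corrections $\psi_1$ and $\psi_2$ follow the perturbed test function method (Kushner, 1984). Lemma 4 adapts the truncated-mean renewal estimate of Erickson (1973).

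### 6.3 Limits of the Results

Proposition 2 concerns frequencies. Every action is retried infinitely often, so it does not give the convergence of choice probabilities by which Mengel and Rivas define efficiency. It is uninformative when the only winning set is $A$, as in the prisoner's dilemma. Its proof uses positive payoffs, since otherwise trying an action might leave no trace. Finally, Proposition 3 leaves open whether players with three or more actions can learn faster.

## 7 Conclusions

We have compared the two ways of updating propensities that Mengel and Rivas derive. With sums of payoffs, no anonymous and monotone choice rule guarantees efficient coordination in all stag hunts. With discounted payoffs, a single such rule does so in every game of common interests with at most $N$ players and payoffs in a compact subset of $(0,1)$. More generally, it concentrates the frequency of play on the smallest winning set. With two actions per player, the constant $1/N$ in its rate cannot be improved.

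## 8 Appendix

### 8.1 Proof of Lemma 4

Let $P(x,x')$ be the probability of choosing an action with propensity $x$ when the other action has propensity $x'$. By the axioms, $P$ takes values in $(0,1)$, increases in $x$ and decreases in $x'$. Define

$$S_x(k)=\prod_{r=1}^kP(x,\delta^r),\qquad\Lambda_x(T)=\sum_{k=0}^{T-1}S_x(k)\in[1,T].$$

A *spell* is a maximal run of choices of one action. Fix $\mu^-<\mu<\mu^+$ and $\nu^-<\nu<\nu^+$, all in $(0,1)$. Choose an integer $e\ge1$ such that $\delta^e$ is smaller than $(1-\delta)\mu$ and than both initial propensities.

Consider a spell of the action that pays $\mu$. When it begins, the other action has propensity in $[\delta^e,1)$, because that action has just been chosen or no period has yet passed. After $r\ge1$ periods of the spell, the other propensity lies in $[\delta^{r+e},\delta^r]$. The propensity of the action in use is then within $\delta^r$ of $\mu$, and is at least $(1-\delta)\mu$.

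For all $r$ beyond a fixed constant, the probability of continuing therefore lies between $P(\mu^-,\delta^r)$ and $P(\mu^+,\delta^{r+e})$. For the remaining $r$ it is at least $P((1-\delta)\mu,\delta)>0$. So, conditional on the history up to the first choice in the spell, its length $\ell$ satisfies

$$cS_{\mu^-}(k)\le\mathbb P(\ell>k)\le CS_{\mu^+}(k+e)\le CS_{\mu^+}(k).$$

Summing over $k<T$,

$$c\Lambda_{\mu^-}(T)\le\mathbb E\min\{\ell,T\}\le C\Lambda_{\mu^+}(T).$$

The same bounds hold for the better action, with $\nu$ in place of $\mu$.

Let $U(T)$ be the expected number of spells of the worse action that begin before $T$. The corresponding number for the better action differs from it by at most one. Both are bounded away from zero, so they are of the same order.

For either action, add up $\min\{\ell,T\}$ over its spells that begin before $T$. The sum is at least the number of times the action is chosen before $T$, and at most the number of times it is chosen before $2T$. Taking expectations gives

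$$m(T)\le CU(T)\Lambda_{\mu^+}(T),\qquad U(T)\Lambda_{\nu^-}(T)\le CT,$$

$$U(T)\Lambda_{\mu^-}(T)\le Cm(2T),\qquad T-m(T)\le CU(T)\Lambda_{\nu^+}(T).$$

The first line, with $\mu^+=x$ and $\nu^-=x'$, proves (a). The second, with $\mu^-=x$ and $\nu^+=x'$, proves (b). □
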